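# The Computational Price of Structural Coherence in Superposition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a superposition model one observes noisy linear measurements of a sum of components, each structured by its own norm. Suppose the error cones have statistical dimension at most $d$ and structural coherence $\rho$. Gu and Banerjee showed that constrained least squares then succeeds with $O(d/\rho^2)$ samples and has error $O(\sigma\sqrt d/(\rho^2\sqrt n))$. We determine the cost of improving these powers of $\rho$. Dividing the error by a large factor $\Lambda$, or the sample size by $\Lambda^2$, takes about $\Lambda^{d/2}$ queries to the norms. The lower bound is unconditional and covers all adaptive randomized estimators. An algorithm based on random caps attains the same exponent for any fixed number of components. Under a sparse PCA hardness assumption, the factor $\rho^{-2}$ is also essentially unavoidable in polynomial time for two $\ell_1$ norms.

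## 1 Introduction

Many high-dimensional parameters are sums of simple parts, such as two vectors that are sparse in different bases. Gu and Banerjee [10] gave an analysis that covers any number of parts and arbitrary norms $R_1,\dots,R_k$. Their model is

$$y=X\theta^*+\omega,\qquad \theta^*=\sum_{i=1}^k\theta_i^*\in\mathbb R^p. \tag{1}$$

Here we take $X\in\mathbb R^{n\times p}$ to have independent $N(0,1)$ entries, and $\omega\sim N(0,\sigma^2I)$ independent of $X$. Their estimator minimizes $\|y-X\sum_i\theta_i\|$ over the balls $\Omega_i=\{\theta:R_i(\theta)\le R_i(\theta_i^*)\}$, and is computed by repeated projection onto these balls.

The error cone $\mathcal C_i$ is the closed cone generated by $\Omega_i-\theta_i^*$. The *structural coherence* (SC) condition is

$$\Big\|\sum_i\Delta_i\Big\|\ge\rho\sum_i\|\Delta_i\|\qquad\text{for all }\Delta_i\in\mathcal C_i. \tag{2}$$

Suppose (2) holds, every cone has statistical dimension at most $d$, and $\log k\le d$. Then [10, Theorem 6] gives, with high probability,

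$$n\ge \frac{Cd}{\rho^2}\quad\Longrightarrow\quad \operatorname{err}:=\sum_i\|\hat\theta_i-\theta_i^*\|\le \frac{C\sigma\sqrt d}{\rho^2\sqrt n}. \tag{3}$$

One factor $1/\rho$ in the error comes from splitting an estimate of the sum into components. The other, like the factor $\rho^{-2}$ in the sample size, is spent on estimating the sum itself. We ask whether a different estimator can save it.

The answer is a tradeoff. Fix $k\ge2$, $d\ge 8$ and $0<\eta<1$. Lowering the error factor to $\rho^{-2+\eta}$, or the sample size factor to $\rho^{-2+2\eta}$, requires and can be done with

$$T=\rho^{-\eta d/2\,\pm\,O(1)} \tag{4}$$

queries to the norms, where $O(1)$ is an absolute constant. Moreover, with $e^{O(d)}$ queries in dimension $p\le e^{O(d)}$, both parts of (3) are optimal up to constants.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm (operator norm for matrices), $B(x,r)$ for a Euclidean ball, and $\Pi_K$ for projection onto $K$. The vector $g$ is standard Gaussian. The Gaussian width is $w(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$. The statistical dimension $\operatorname{sd}(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}g\|^2$ is within 1 of the quantity $w^2(\mathcal C\cap B(0,1))$ used in [10]. Constants $c,C,C_0,\dots$ are positive and absolute.

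Section 2 states the lower bound. Section 3 develops the geometry behind the matching algorithm of Section 4. Section 5 reviews related work, Section 6 treats $\ell_1$ norms, and Section 7 concludes. All proofs are in the Appendix.

## 2 Oracle Model and General Lower Bound

For an integer $d\ge1$, let $\mathcal I(k,d,\rho,b)$ be the class of instances $(R_i,\theta_i^*)_{i\le k}$ in $\mathbb R^p$ that satisfy (2), $\operatorname{sd}(\mathcal C_i)\le d$ and $\sum_i\|\theta_i^*\|\le b$.

An estimator receives $X$, $y$, all numerical parameters and the radii $R_i(\theta_i^*)$. It learns about the norms through queries. A *query* names an index $i$ and asks for one of the following:

- the projection of a point onto $\Omega_i$;
- the value of $R_i$ at a point;
- the proximal map of a positive multiple of $R_i$ at a point;
- the lexicographically first maximizer of a linear function over $\Omega_i$.

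Answers are exact. Queries may be adaptive and randomized, and all other computation is free. The model includes proximal, splitting and conditional gradient methods, with arbitrary losses, restarts and postprocessing.

**Theorem 1 (Lower bound).** *Let $k\ge2$, $d\ge8$, $p\ge d/\rho^2$ and $1\le\Lambda\le1/(2\rho)$. Let $q$ be an integer with $d/2\le q\le d-4$. Suppose an estimator makes at most $T$ queries, where*

$$1\le T\le\frac1p\Big(c\Lambda\sqrt{1-q/d}\Big)^{q/2}. \tag{5}$$

*Then on some instance in $\mathcal I(k,d,\rho,b)$, with probability at least $0.9$,*

$$\operatorname{err}\ge\begin{cases}cb,& n\le d/(\Lambda\rho)^2,\\[3pt] c\min\Big\{b,\ \dfrac{\sigma\sqrt d}{\Lambda\rho^2\sqrt n}\Big\},&\text{otherwise.}\end{cases}$$

The first case holds even without noise.

If $pT\le e^{Ad}$, then (5) holds with $q=\lceil d/2\rceil$ and $\Lambda=Ce^{4A}$. For small $\rho$, the guarantee (3) is therefore optimal up to factors depending only on $A$. This covers every method that makes $p^{O(1)}$ queries when $d\ge\log p$.

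In the hard instance, each of two balls is the convex hull of about $\Lambda^{q/2}$ atoms. An atom is a point of a $q$-dimensional sphere, displaced by a random vector of length about $1/\Lambda$. The curvature of the sphere keeps the error cones small.

At one hidden index, the atoms of the two balls nearly cancel. The data see only their sum, which has correlation $\Lambda\rho$ with either displacement. So $n$ samples carry at most $n\Lambda^2\rho^2$ nats about either displacement alone, and a query examines only one ball.

## 3 Geometry of Random Caps

To match Theorem 1, we need to find a piece of $\Omega_i$ that contains $\theta_i^*$ and is cheap to estimate over. The piece may have large diameter, provided its local widths are small.

Call a set $K$ *$h$-thin* if $w(K\cap B(x,s))\le3s\sqrt d$ for all $x\in K$ and $s\ge h$. A cone of small statistical dimension need not be thin, since it can be wide away from its apex. However, one hyperplane cuts off all the wide points.

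**Lemma 1 (Thin slab).** *Let $\mathcal C$ be a closed convex cone with $\operatorname{sd}(\mathcal C)\le d$, and let $h>0$. There is a vector $v$ with $\|v\|\le1$ and $\langle v,\cdot\rangle\le0$ on $\mathcal C$ such that $\{x\in\mathcal C:\langle v,x\rangle\ge-h\}$ is $h$-thin.*

The vector $v$ is unknown, but a random perturbation can supply it. Given a compact convex set $\Omega$, a center $\theta_0$, a radius $r$ and $\Lambda\ge2$, define the *random cap* $K$ by

$$h=\frac r\Lambda,\quad z=\theta_0+rg,\quad a=\Pi_\Omega z,\quad K=\{x\in\Omega:\|x-z\|^2\le\|a-z\|^2+rh\}. \tag{6}$$

**Lemma 2 (Random cap).** *Suppose $\theta\in\Omega$, $\|\theta_0-\theta\|\le r$, and the closed cone generated by $\Omega-\theta$ has statistical dimension at most $d$. With probability at least $\pi_0=(Cd\Lambda)^{-(d+1)/2}$, the cap $K$ contains $\theta$ and is $h$-thin.*

This probability does not depend on $p$. The next two lemmas let us work with caps using only projections onto $\Omega$.

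**Lemma 3 (Optimization over a cap).** *Given $f\in\mathbb R^p$ and $0<\nu\le h$, one can maximize $\langle f,\cdot\rangle$ over $K$ to within $\nu\|f\|$ using $O(\log(2r/\nu))$ projections.*

**Lemma 4 (Flattening).** *Let $D\ge C_0d\log\Lambda$ be an integer, and put $W=24D^{3/2}h$. There is a randomized procedure that uses $O(D^2\log(p\Lambda))$ projections and either rejects $K$ or accepts it with a subspace $E$ of dimension at most $2D$. Except with probability $e^{-2D}$:*

1. *if $K$ is accepted, then $S=\Pi_{E^\perp}(K-a)$ satisfies $w(S)\le4W$ and $S\subset B(0,11W)$;*
2. *if $K$ is $h$-thin, then it is accepted.*

Thus an accepted cap lies in $a+E+S$, a known low-dimensional flat plus a set of small width.

## 4 Random Cap Algorithm and General Error Bound

Fix a number of rounds $L\ge1$, and set

$$D=\lceil C_0d\log(kdL\Lambda)\rceil,\qquad M=\lceil\pi_0^{-1}\log(100kL)\rceil,$$

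$$n_0=\frac{k^3D^4}{(\Lambda\rho)^2},\qquad n'=\lfloor n/L\rfloor,\qquad \kappa=C_2\sqrt{n_0/n'}.$$

**Algorithm 1.** Start with $\bar\theta=\hat\theta_1=\dots=\hat\theta_k=0$ and $\varepsilon=b$. Repeat the following at most $L$ times, as long as $\varepsilon\ge32\sigma\kappa$.

1. Put $r=3\varepsilon/\rho$. For each $i$, draw $M$ caps of $\Omega_i$ with center $\hat\theta_i$, and apply Lemma 4 to each.
2. Let $\mathcal S_i$ be the convex hull of the sets $S$ of the accepted caps of $\Omega_i$. Let $\mathcal F$ be the convex hull of the sets $\big(\sum_i(a_i+E_i)\big)\cap B(\bar\theta,12kW)$, over all choices of one accepted cap per component.
3. With $n'$ fresh samples, minimize $\|y-Xx\|^2/n'$ over $\mathcal P=\mathcal F+\sum_i\mathcal S_i$ to within $\varepsilon^2/16$, by the Frank–Wolfe method. Call the result $\bar\theta$.
4. Update $(\hat\theta_i)$ by $\lceil12k/\rho^2\rceil$ projected gradient steps on $\|\bar\theta-\sum_i\theta_i\|^2$ over $\prod_i\Omega_i$. Halve $\varepsilon$.

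Return $(\hat\theta_i)$. If $\mathcal P$ is ever empty, stop early.

**Theorem 2 (Upper bound).** *Let $2\le\Lambda\le1/\rho$ and $n\ge CLk^3D^4/(\Lambda\rho)^2$. Algorithm 1 uses at most*

$$(Cd\Lambda)^{(d+1)/2}\,k^4D^5L\,\rho^{-2}\log(pn/\rho)$$

*projections. On every instance in $\mathcal I(k,d,\rho,b)$, with probability at least $0.9$,*

$$\operatorname{err}\le\frac{3b}{2^L\rho}+\frac{C\sigma\sqrt{Lk^3D^4}}{\Lambda\rho^2\sqrt n}.$$

The exponent of $\Lambda$ does not grow with $k$. Step 2 examines up to $M^k$ tuples, but the flats are known explicitly, so this costs time and no queries.

Together, the two theorems give the precise form of (4).

**Corollary 3 (The exponent).** *Fix $k\ge2$, $d\ge8$ and $0<\eta<1$. Let $p=\lceil d/\rho^2\rceil$ and $b=1$. Consider either task:*

- *with $\sigma=0$ and $n=\lceil\rho^{-2+2\eta}\rceil$, achieve $\operatorname{err}\le\rho$;*
- *with $\sigma=1$ and $n=\lceil\rho^{-4}\rceil$, achieve $\operatorname{err}\le\rho^{-2+\eta}/\sqrt n$.*

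*Let $T^*\ge1$ be the least query budget with which the task can be solved with probability $0.9$ on every instance in $\mathcal I(k,d,\rho,1)$. For all sufficiently small $\rho$,*

$$(1/\rho)^{\eta d/2-4}\le T^*\le(1/\rho)^{\eta d/2+3}.$$

## 5 Related Work

McCoy and Tropp [16] locate the phase transition for demixing randomly rotated components. Cai, Liang and Rakhlin [5] give statistical lower bounds for a single norm. Tradeoffs between data and computation are known for hierarchies of convex relaxations [6] and for projected gradient descent [19], but they concern particular methods. Two lines of work are closer to the present one.

Fan, Jeong, Joshi and Friedlander [8] bound the statistical dimension of a sum of cones in terms of their angles. For two cones, their Proposition 3 gives $O(d/\rho^2)$, as in (3). Theorem 1 shows that this dependence is forced on every method that makes few queries. Estimating the sum first and then decomposing it, as in Steps 3 and 4, follows their approach.

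Zhang, Wainwright and Jordan [21] show that a restricted eigenvalue factor is unavoidable in sparse regression. They assume $\mathbf{NP}\not\subset\mathbf{P/poly}$, use a specially built design, and require a sparse output. Further conditional barriers appear in [4, 11, 13, 15]. Theorem 1 is an oracle bound instead. It needs no conjecture, uses an isotropic Gaussian design, allows any output, and has a matching algorithm.

Several ideas in the proofs are borrowed. The oracle viewpoint is that of Nemirovski and Yudin [18]. Deleting a random atom is the argument behind the sampling lemma of Gärtner and Welzl [9]. An exponent of half the dimension is classical in polytope approximation [3, 7], and Lemma 2 is a version of it with statistical dimension in place of ambient dimension. Lemma 1 is modeled on the use of floating bodies in cap covering [1].

## 6 Application to Morphological Component Analysis

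The norms in Theorem 1 are built for the purpose. We now turn to the main example of [10], where $R_1=\|\cdot\|_1$ and $R_2=\|Q\,\cdot\|_1$ for a known orthogonal matrix $Q$. Since these norms are explicit, we use a complexity assumption. Algorithms here use real arithmetic and may draw Gaussian variables.

**Assumption (Negative-spike sparse PCA).** Let $u$ be a uniformly random unit vector in dimension $\lceil s^{2+\alpha}\rceil+1$ with $s+1$ nonzero entries of equal magnitude, and let $\beta=1-1/(2s+2)$. For each fixed $\alpha\in(0,1)$, no polynomial-time test distinguishes $N(0,I)$ from $N(0,I-\beta uu^T)$ with error probabilities $o(1)$ using $s^{2-\alpha}$ samples.

Low-degree evidence for this kind of hardness is given in [4, 13].

**Theorem 4.** *Grant the assumption, fix $0<\gamma<1/4$, and let $p=s^5$. Let $\rho,\sigma,n$ be efficiently computable functions of $s$ with*

$$s^{-1/2+\gamma}\le\rho\le s^{-\gamma},\qquad\sigma\ge\rho,\qquad n\le s^{O(1)},\qquad n\le s^{1-\gamma}\sigma^2/\rho^4.$$

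*Consider the instances that satisfy (2) and in which $\theta_1^*$ and $Q\theta_2^*$ each have $s$ nonzero entries $\pm1/\sqrt s$. No polynomial-time algorithm given $(Q,X,y)$ achieves $\operatorname{err}\le1/2$ with probability $1/2$ on all these instances for all large $s$.*

By (3), constrained least squares succeeds once $n\ge C\sigma^2s\log p/\rho^4$. In this range of $\rho$, it is therefore optimal in polynomial time up to an arbitrarily small power of $s$.

The reduction holds out one coordinate of the PCA data, an idea from [4, 13]. There the PCA samples become the design. Here they become the matrix $Q$, and an independent isotropic design is simulated.

## 7 Conclusions

The powers of $\rho$ in the bound of Gu and Banerjee cannot be improved with few queries, and a gain of $\Lambda$ costs about $\Lambda^{d/2}$ of them. The lower bound has absolute constants for all $d\ge8$. The upper bound loses powers of $k$ and $d$ in the gain, so the exponents match when $\log\Lambda$ is large compared with $\log(kd)$. We leave open the tradeoff when $k$ grows polynomially in $1/\rho$, and the $\ell_1$ case when $\rho<s^{-1/2}$.

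## References

1. I. Bárány, D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
2. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
3. E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
4. R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
5. T. Cai, T. Liang, A. Rakhlin. Geometric inference for general high-dimensional linear inverse problems. arXiv:1404.4408.
6. V. Chandrasekaran, M. Jordan. Computational and statistical tradeoffs via convex relaxation. *PNAS*, 2013.
7. R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
8. Z. Fan, H. Jeong, B. Joshi, M. Friedlander. Polar deconvolution of mixed signals. arXiv:2010.10508.
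9. B. Gärtner, E. Welzl. A simple sampling lemma. *Discrete Comput. Geom.*, 2001.
10. Q. Gu, A. Banerjee. High dimensional structured superposition models. arXiv:1705.10886.
11. A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645.
12. M. Jaggi. Revisiting Frank–Wolfe. *ICML*, 2013.
13. J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents. arXiv:2402.15409.
14. C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.
15. H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.
16. M. McCoy, J. Tropp. The achievable performance of convex demixing. arXiv:1309.7478.
17. M. McCoy, J. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.*, 2014.
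18. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
19. S. Oymak, B. Recht, M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inf. Theory*, 2018.
20. G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.
21. Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.

# Appendix

Auxiliary notation is local to each section.

## A Proof of Theorem 1

For $i>2$, take $\theta_i^*=0$ and the Euclidean norm, so that $\mathcal C_i=\{0\}$. It remains to build two components.

### A.1 Construction

Let $C_1\ge1$ be the absolute constant of Section A.3, and set

$$\beta=16/\Lambda,\qquad\tau=\Lambda\rho\le\tfrac12,\qquad\delta^2=2C_1\beta\sqrt{d/(d-q)},\qquad m=p-q-1\ge p/2.$$

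Condition (5) forces $\Lambda\sqrt{1-q/d}\ge1/c$. By choosing $c$ small, we may assume that $\Lambda$ is large, $\beta\le1/2$ and $\delta\le10^{-3}$.

Extend $\{0,\pm e_1/2,\dots,\pm e_q/2\}$ to a maximal $\delta$-separated subset $\{z_1,\dots,z_N\}$ of $B(0,1/2)\subset\mathbb R^q$. Comparing volumes gives $(2\delta)^{-q}\le N\le(1+1/\delta)^q$. Hence, for small $c$,

$$\log N\le d\log\Lambda,\qquad \frac{T(p+1)}N\le2(128C_1c)^{q/2}\le e^{-200d}. \tag{7}$$

Put $a_j=(z_j,\sqrt{1-\|z_j\|^2})$. The points $\pm a_j$ are $\delta$-separated unit vectors in $\mathbb R^{q+1}$.

Draw $J$ uniformly from $\{1,\dots,N\}$. Draw $\xi$, $\zeta$ and $u_j,v_j$ for $j\ne J$ independently from $N(0,I_m/m)$. Set

$$u_J=\tau\xi+\sqrt{1-\tau^2}\,\zeta,\qquad v_J=\tau\xi-\sqrt{1-\tau^2}\,\zeta.$$

Let $x_j=(a_j,\beta u_j)$ and $x_j'=(-a_j,\beta v_j)$. For a scale $0<\lambda\le b/4$ chosen in Section A.4, define

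$$\Omega_1=\lambda\operatorname{conv}\{\pm x_j\},\quad\Omega_2=\lambda\operatorname{conv}\{\pm x_j'\},\quad\theta_1^*=\lambda x_J,\quad\theta_2^*=\lambda x_J'.$$

Then $\theta^*=(0,\mu\xi)$ with $\mu=32\lambda\rho$.

Almost surely both sets are unit balls of norms, even after any one index is deleted. Indeed, the remaining $a_j$ span $\mathbb R^{q+1}$, the other coordinates within each ball are independent Gaussians, and $N-1\ge p$. We run the estimator on these norms with both radii equal to 1.

### A.2 Structural coherence

Let $G$ be the event that:

- $\xi$ and all $u_j,v_j$ have norm at most 2;
- $|\langle\xi,u_j\rangle|$ and $|\langle\xi,v_j\rangle|$ are at most $\tau/4$ for $j\ne J$;
- $\langle\xi,u_J\rangle$ and $\langle\xi,v_J\rangle$ are at least $3\tau/4$.

We have $m\tau^2\ge d\Lambda^2/2$. Gaussian tail bounds and (7) therefore give $\mathbb P(G^c)\le CNe^{-m\tau^2/C}\le0.01$.

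Work on $G$, and put $f=(0,\xi)$. Each nonzero generator $\pm x_j-x_J$ of $\mathcal C_1$ has norm at most 4. Its inner product with $f$ is at most $-\beta\tau/2=-8\rho$. So $\theta_1^*$ is a vertex of $\Omega_1$, and $R_1(\theta_1^*)=1$.

By the triangle inequality, $\langle f,\Delta\rangle\le-2\rho\|\Delta\|$ on all of $\mathcal C_1$. The same statements hold for the second component. Since $\|f\|\le2$, adding the two inequalities gives (2). Also $\|\theta_1^*\|+\|\theta_2^*\|\le4\lambda\le b$.

### A.3 Statistical dimension

Fix an instance in $G$. Split $g$ into its part $g_0$ in $a_J^\perp\subset\mathbb R^{q+1}$, its coordinate $g_1$ along $a_J$, and its part $g_2\in\mathbb R^m$. Let $(a,\beta u)$ range over the points $\pm x_j$ other than $x_J$, and define

$$Y=\max\frac{2\beta\,|\langle g_2,u-u_J\rangle|}{\|a-a_J\|^2}.$$

For $l\ge0$, at most $(1+2^{l+2})^{q+1}\le2^{(l+3)d}$ of these points satisfy $2^l\delta\le\|a-a_J\|<2^{l+1}\delta$. Each $\langle g_2,u-u_J\rangle$ has variance at most 16. The Gaussian maximal inequality in each shell gives

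$$(\mathbb EY^2)^{1/2}\le\sum_{l\ge0}\frac{C\beta\sqrt{(l+3)d}}{4^l\delta^2}\le\frac{C_1\beta\sqrt d}{\delta^2}=\frac{\sqrt{d-q}}2.$$

Take $\Delta=\sum t_a(a-a_J,\beta(u-u_J))$ with all $t_a\ge0$. Its coordinate along $a_J$ is $-\ell$, where $\ell=\frac12\sum t_a\|a-a_J\|^2$. Let $\Delta_0$ be its part in $a_J^\perp$. Then

$$\langle g,\Delta\rangle\le\|g_0\|\|\Delta_0\|+(|g_1|+Y)\ell\le\sqrt{\|g_0\|^2+(|g_1|+Y)^2}\;\|\Delta\|.$$

Thus $\operatorname{sd}(\mathcal C_1)\le q+(1+\frac12\sqrt{d-q})^2\le d$, because $d-q\ge4$. The same argument applies to $\mathcal C_2$. Every instance in $G$ therefore belongs to $\mathcal I(k,d,\rho,b)$.

### A.4 Information about one atom

In this subsection and the next we do not condition on $G$.

Let $X'$ be the last $m$ columns of $X$. Let $s_1,\dots,s_n$ be the eigenvalues of $X'X'^T/m$, so that $\mathbb E\sum_ls_l=n$. Given $X$, the vector $y$ is Gaussian with covariance $\mu^2X'X'^T/m+\sigma^2I$. Conditioning also on $u_J$ multiplies the first term by $1-\tau^2$. So the mutual information satisfies

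$$I(u_J;X,y)=\frac12\,\mathbb E\sum_{s_l>0}\log\Big(1+\frac{\tau^2\mu^2s_l}{(1-\tau^2)\mu^2s_l+\sigma^2}\Big)\le n\tau^2\min\Big\{1,\frac{\mu^2}{\sigma^2}\Big\}.$$

If $n\le d/(\Lambda\rho)^2$, take $\lambda=b/4$. Otherwise we may assume $\sigma>0$, and we take

$$\lambda=\min\Big\{\frac b4,\ \frac{\sigma\sqrt d}{32\Lambda\rho^2\sqrt n}\Big\}.$$

In both cases $I(u_J;X,y)\le d$, and by symmetry $I(v_J;X,y)\le d$.

### A.5 Deleting the hidden atoms

Every query has a *certificate*: a set of at most $p+1$ indices such that deleting any other index leaves the answer unchanged. For a projection or linear maximization, use Carathéodory's theorem to write the answer as a convex combination of $p+1$ signed atoms. For a norm value at $x\ne0$, or a proximal answer $x\ne0$, do the same with $x/R_i(x)$. Deletion then preserves $R_i(x)$ and can only increase $R_i$ elsewhere. For $x=0$, the empty set is a certificate.

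Let $Z$ consist of $J$, the vectors $(u_j,v_j)_{j\ne J}$, the data, and the estimator's random seed. The *reduced run* executes the estimator on the same data and seed, with index $J$ deleted from both balls. It is a function of $Z$.

Let $A_i$ be the event that some query of the reduced run to norm $i$ has a different answer on the full ball. Outside $A_1\cup A_2$, the full and reduced runs coincide. The event $A_1$ depends only on $(Z,u_J)$, and $A_2$ only on $(Z,v_J)$.

Define a second law $\mathbb P_0$ by keeping the law of $Z$ and redrawing $u_J,v_J$ from $N(0,I_m/m)$, independently of each other and of $Z$. Under $\mathbb P_0$, the full balls, the data and the seed are jointly independent of $J$. If $J$ avoids all certificates of the full run, induction on the queries shows that neither $A_1$ nor $A_2$ occurs. By (7),

$$\mathbb P_0(A_1\cup A_2)\le T(p+1)/N\le e^{-200d}.$$

The Kullback–Leibler divergence between the laws of $(Z,u_J)$ under $\mathbb P$ and $\mathbb P_0$ equals $I(u_J;X,y)\le d$. Data processing gives

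$$\mathbb P(A_1)\log\frac1{\mathbb P_0(A_1)}\le d+\log2.$$

Hence $\mathbb P(A_1)\le0.01$, and likewise $\mathbb P(A_2)\le0.01$.

Let $F$ be the event that the first $q$ coordinates of the reduced run's $\hat\theta_1$ lie within $10^{-3}\lambda$ of $\lambda z_J$. By volume, a ball of radius $10^{-3}$ contains at most a fraction $(2\delta+0.004)^q$ of the points $z_j$. The event $F$ depends only on $Z$. Comparing with the full run under $\mathbb P_0$ gives

$$\mathbb P(F)=\mathbb P_0(F)\le e^{-200d}+(2\delta+0.004)^q\le0.01.$$

With probability at least $0.96$, therefore, $G$ holds and $\operatorname{err}>10^{-3}\lambda$. Given the instance, the data follow (1). Averaging yields a fixed instance in $G$ on which this error occurs with probability at least $0.9$. ∎

## B Geometry of Random Caps

We use two standard facts about a set $S\subset B(0,R)$.

- *Gaussian concentration.* The centered supremum $\sup_S\langle g,\cdot\rangle-w(S)$ is sub-Gaussian with variance proxy $R^2$.
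- *Sudakov's inequality.* A $t$-separated subset of $S$ has at most $\exp(Cw^2(S)/t^2)$ points.

### B.1 Proof of Lemma 1

For $x\in\mathcal C$, let $F(x)=w(\mathcal C\cap B(x,h))$. This function has three properties.

- It is concave. Indeed, $w$ is Minkowski linear, and a convex combination of the sets at $x$ and $x'$ lies in the set at the same combination of $x$ and $x'$.
- For $u\in\mathcal C$ we have $F(x+u)\ge F(x)$, since $\mathcal C+u\subset\mathcal C$.
- We have $F(x)\le w(\mathcal C\cap B(0,\|x\|+h))\le(\|x\|+h)\sqrt d$.

So $U=\{x\in\mathcal C:F(x)>3h\sqrt d\}$ is convex, satisfies $U+\mathcal C\subset U$, and misses $B(0,2h)$.

If $U$ is empty, take $v=0$. Otherwise let $x_0$ be the point of least norm in its closure, and take $v=-x_0/\|x_0\|$. Then $\langle v,\cdot\rangle\le-2h$ on $U$. The inclusion $U+\mathcal C\subset U$ forces $\langle v,\cdot\rangle\le0$ on $\mathcal C$.

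Every point $x$ of the slab thus has $F(x)\le3h\sqrt d$. For $s\ge h$, convexity gives

$$(\mathcal C-x)\cap B(0,s)\subset\frac sh\big((\mathcal C-x)\cap B(0,h)\big).$$

Taking widths finishes the proof. ∎

### B.2 Proof of Lemma 2

Normalize so that $\theta=0$ and $r=1$. Let $\mathcal C\supset\Omega$ be the closed cone generated by $\Omega$, and take $v$ from Lemma 1. Put $A=\{u:\|\Pi_{\mathcal C}u\|^2\le h\}$.

Suppose $z\in v+A$. For every $x\in\Omega$,

$$\|x-z\|^2-\|z\|^2\ge\|x\|^2-2\sqrt h\,\|x\|-2\langle v,x\rangle\ge-h+2|\langle v,x\rangle|.$$

Taking $x=a$ shows that $0\in K$. For $x\in K$, the left side is at most $h$, because $\|a-z\|\le\|z\|$. Hence $|\langle v,x\rangle|\le h$ on $K$. So $K$ lies in the slab of Lemma 1 and is $h$-thin.

It remains to bound $\mathbb P(z\in v+A)$. By the conic Steiner formula [17], $\|\Pi_{\mathcal C}g\|^2$ is distributed as $\chi^2_V$ for a random integer $V\ge0$ with mean $\operatorname{sd}(\mathcal C)$. Markov's inequality gives $\mathbb P(V\le d)\ge1/(d+1)$. Therefore

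$$\mathbb P(g\in A)\ge\frac{\mathbb P(g_1^2\le h/d)^d}{d+1}\ge\pi_1:=\frac{(5d\Lambda)^{-d/2}}{d+1}.$$

Let $u=v-\theta_0$, so that $\|u\|\le2$, and let $t=\sqrt{2\log(2/\pi_1)}$. Then $\mathbb P(\langle u,g\rangle>2t)\le\pi_1/2$, and

$$\mathbb P(z\in v+A)=\mathbb E\big[\mathbf 1_A(g)\,e^{-\langle u,g\rangle-\|u\|^2/2}\big]\ge\tfrac12\pi_1e^{-2t-2}.$$

Finally, $2t\le C\sqrt{d\log(5d\Lambda)}\le C'd+\frac12\log(5d\Lambda)$, which gives the stated $\pi_0$. ∎

### B.3 Proof of Lemma 3

Assume $\|f\|=1$, and let $x_t=\Pi_\Omega(z+tf)$. This point maximizes $2t\langle f,x\rangle-\|x-z\|^2$ over $\Omega$. So for $x\in K$,

$$2t\langle f,x-x_t\rangle\le\|x-z\|^2-\|x_t-z\|^2.$$

The right side is at most $rh$, and it is negative if $x_t\notin K$.

Put $t_*=\nu\lceil rh/\nu^2\rceil$. If $x_{t_*}\in K$, return it. Otherwise, since $x_0\in K$, bisection finds a multiple $t$ of $\nu$ with $x_t\in K$ and $x_{t+\nu}\notin K$. The value at $x_{t+\nu}$ is at least the maximum over $K$, and $\|x_{t+\nu}-x_t\|\le\nu$. Return $x_t$. ∎

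### B.4 Proof of Lemma 4

Start with $E=\{0\}$. In each trial, draw a fresh $g$ and apply Lemma 3 with $f=\Pi_{E^\perp}g$ and $\nu=h/\sqrt p$. If the returned point $x$ has $\langle f,x-a\rangle>W$, enlarge $E$ to include $x-a$.

Accept after $100D$ consecutive trials without an enlargement. Reject at the $2D$-th enlargement. There are at most $200D^2$ trials.

*Part 1.* For the current $E$, let $S=\Pi_{E^\perp}(K-a)$ and $Y=\sup_S\langle g,\cdot\rangle$. Since $0\in S$, we have $Y\ge0$ and $S\subset B(0,\sqrt{2\pi}\,w(S))$. So the radius bound follows from the width bound. It also follows that $\mathbb EY^2\le(1+2\pi)w^2(S)$.

If $w(S)>4W$, the Paley–Zygmund inequality gives $\mathbb P(Y>2W)\ge1/30$. Markov's inequality gives $\mathbb P(\nu\|g\|>W)\le1/576$. So each trial enlarges $E$ with probability at least $0.03$. The probability of accepting with $w(S)>4W$ is therefore at most $2De^{-3D}$.

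*Part 2.* Suppose $K$ is $h$-thin. The projection inequality $\|x-z\|^2\ge\|a-z\|^2+\|x-a\|^2$ gives $K\subset B(a,\sqrt\Lambda h)$.

For $x\in K$ and $s\ge h$, Sudakov's inequality covers $K\cap B(x,s)$ by $e^{Cd}$ balls of radius $s/2$ centered in $K$. Iterating yields an $h$-net of $K$, contained in $K$, of size at most $e^{Cd\log\Lambda}\le e^D$.

Orthogonal projection does not increase width. So in one trial, except with probability $2e^{D-9D/2}$, every net point $u$ satisfies

$$\langle f,u-a\rangle\le3\sqrt D\,\|\Pi_{E^\perp}(u-a)\|,\qquad\sup_{x\in K\cap B(u,h)}\langle f,x-u\rangle\le3h\sqrt d+3h\sqrt D.$$

Since $d\le D$, it follows that

$$\langle f,x-a\rangle\le3\sqrt D\,\big(\|\Pi_{E^\perp}(x-a)\|+3h\big)\qquad\text{for all }x\in K.$$

An enlargement therefore has $\|\Pi_{E^\perp}(x-a)\|>5Dh$.

Suppose there were $2D$ such enlargements $x_1,\dots,x_{2D}$. The $4^D$ points

$$a+\frac1{2D}\sum_{j\in I}(x_j-a),\qquad I\subset\{1,\dots,2D\},$$

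lie in $K$. Any two are more than $2h$ apart, as one sees from the last index at which their sets $I$ differ. This contradicts the size of the net.

The total failure probability is at most $2De^{-3D}+400D^2e^{-7D/2}\le e^{-2D}$, for large $C_0$. ∎

## C General Error Bound

### C.1 Proof of Theorem 2

We show that each round preserves the invariant

$$\|\bar\theta-\theta^*\|\le\varepsilon,\qquad\hat\theta_i\in\Omega_i,\qquad\sum_i\|\hat\theta_i-\theta_i^*\|\le3\varepsilon/\rho.$$

It holds initially. For large $C_0$, we have $kML\le e^D$ and $L\le e^{D/4}$. The sample size assumption gives $\kappa\le1/8$ and $n'\ge n_0\ge D$. Also $W\ge h=3\varepsilon/(\Lambda\rho)\ge\varepsilon$.

*Steps 1 and 2.* By Lemma 2, except with probability $1/(100L)$, each component has a thin cap containing $\theta_i^*$. Except with probability $kMe^{-2D}$, the conclusions of Lemma 4 hold for all caps. Assume both events.

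For these thin caps, put $s_i=\Pi_{E_i^\perp}(\theta_i^*-a_i)\in\mathcal S_i$. The point $\theta^*-\sum_is_i$ lies in $\sum_i(a_i+E_i)$, within $\varepsilon+11kW\le12kW$ of $\bar\theta$. Hence $\theta^*\in\mathcal P$. Moreover, $U=\mathcal P-\theta^*$ lies in $B(0,24kW)$.

By Gaussian concentration, the union of $N$ sets in a common ball of radius $R$ has width at most their largest width plus $R\sqrt{2\log N}$. The set $\mathcal F$ is the hull of at most $e^{kD}$ discs of dimension at most $2kD$. Therefore

$$w(\mathcal F)\le24kW\sqrt{2kD},\qquad w(\mathcal S_i)\le4W+11W\sqrt{2D}.$$

Consequently,

$$w(U)+24kW\sqrt D\le Ck^{3/2}D^{1/2}W\le C'\varepsilon\sqrt{n_0}. \tag{8}$$

*Step 3.* The fresh batch $(X,\omega)$ is independent of $U$. The matrix deviation inequality [14] states that for $U\subset B(0,R)$, with probability at least $1-e^{-t^2}$,

$$\sup_{u\in U}\big|\|Xu\|-\sqrt{n'}\|u\|\big|\le C(w(U)+tR).$$

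Given $\omega$, the vector $X^T\omega$ is distributed as $\|\omega\|g$. Combine these facts with (8) and Gaussian concentration. For large $C_2$, except with probability $4e^{-D/2}$, we have $\|\omega\|\le2\sigma\sqrt{n'}$, $\|X\|\le3\sqrt{pn'}$, and

$$\Big|\frac{\|Xu\|}{\sqrt{n'}}-\|u\|\Big|\le\kappa\varepsilon,\qquad\frac{\omega^TXu}{n'}\le\sigma\kappa\varepsilon\qquad\text{for all }u\in U.$$

Let $f(x)=\|y-Xx\|^2/n'$, and write the new $\bar\theta$ as $\theta^*+u$. From $f(\bar\theta)\le f(\theta^*)+\varepsilon^2/16$ and $\varepsilon\ge32\sigma\kappa$, we get

$$\|Xu\|^2/n'\le2\sigma\kappa\varepsilon+\varepsilon^2/16\le\varepsilon^2/8.$$

Hence $\|u\|\le\varepsilon/\sqrt8+\varepsilon/8<\varepsilon/2$.

*Cost of Step 3.* Run Frank–Wolfe from a point of $\mathcal F$, with step sizes $t_j=2/(j+2)$. Suppose its linear subproblems are solved to within $\iota$. For $x,x'\in\mathcal P$ we have $\|X(x-x')\|^2/n'\le H:=(49kW)^2$. So the optimality gaps obey

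$$G_{j+1}\le(1-t_j)G_j+t_j\iota+t_j^2H.$$

The usual induction [12] gives $G_j\le\iota+4H/(j+2)$ for $j\ge1$. With $\iota=\varepsilon^2/32$, it suffices to take $O(H/\varepsilon^2)=O(n_0)$ iterations.

Linear optimization over $\mathcal F$ needs no queries. Over $\sum_i\mathcal S_i$ it needs one call to Lemma 3 per accepted cap, and has total error at most $k\nu\|\nabla f\|$. Since $\sigma\le\varepsilon/(32\kappa)\le W\sqrt n$, on $\mathcal P$ we have

$$\|\nabla f\|\le6\sqrt p\,(25kW+2\sigma)\le C\sqrt{pn}\,kW.$$

So $\nu=\varepsilon^2/(C\sqrt{pn}\,k^2W)$ suffices, and each call costs $O(\log(pn/\rho))$ projections.

*Step 4.* Consider a convex function $\phi$ with $\ell$-Lipschitz gradient. After $t$ projected gradient steps of size $1/\ell$, every feasible $x$ satisfies $\phi(x_t)\le\phi(x)+\ell\|x_0-x\|^2/(2t)$ [2, proof of Theorem 3.1].

Here $\ell=2k$. Comparison with $(\theta_i^*)$ gives

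$$\Big\|\bar\theta-\sum_i\hat\theta_i\Big\|^2\le\frac{\varepsilon^2}4+\frac{9k\varepsilon^2}{\rho^2t}\le\varepsilon^2.$$

Thus $\|\sum_i(\hat\theta_i-\theta_i^*)\|\le3\varepsilon/2$. By (2), the invariant holds with $\varepsilon/2$.

*Conclusion.* The total failure probability is at most $0.01+e^{-D}+4Le^{-D/2}<0.1$. At termination, $\varepsilon\le\max\{2^{-L}b,32\sigma\kappa\}$, which gives the error bound.

All iteration limits and tolerances are fixed in advance. So a round always uses $O(kMn_0\log(pn/\rho)+k^2/\rho^2)$ projections. Since $M\le D/\pi_0$, the query bound follows. ∎

### C.2 Proof of Corollary 3

For the lower bound, apply Theorem 1 with $q=d-4$ and $\Lambda=c'\rho^{-\eta}$, where $c'$ is a small constant. For small $\rho$, its error bound exceeds the target in both tasks. Hence $T^*$ is at least a constant depending on $d$ times $(1/\rho)^{\eta(d-4)/2-2}$. This exponent exceeds $\eta d/2-4$.

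For the upper bound, apply Theorem 2 with $L=\lceil3\log_2(1/\rho)\rceil$ and $\Lambda=\rho^{-\eta}\log^3(1/\rho)$. Then $Lk^3D^4=O(\log^5(1/\rho))$, so the sample size condition holds. The error is at most $3\rho^2+o(\sigma\rho^{-2+\eta}/\sqrt n)$, which meets both targets. The number of projections is at most $(1/\rho)^{\eta(d+1)/2+2+o(1)}$. ∎

## D Proof of Theorem 4

Suppose such an algorithm exists. We build a test that contradicts the assumption with $\alpha=\gamma/8$. Set

$$m=\lceil s^{2+\alpha}\rceil,\qquad N=\lceil s^{2-2\alpha}\rceil,\qquad\tau=24\rho\sqrt{m/N}=o(1),\qquad\mu=\frac2{3\sqrt m}.$$

Below, "with high probability" means with probability $1-o(1)$.

### D.1 An instance satisfying SC

Let $x\in\mathbb R^m$ have $s$ nonzero entries $\pm1/\sqrt s$. Let $Z\in\mathbb R^{N\times m}$ have independent $N(0,\Sigma)$ rows, where $\Sigma=I-(1-\tau^2)xx^T$.

With high probability, $A=Z/(3\sqrt m)$ has norm at most $2/3$. Put $\bar A=(I-A^TA)^{1/2}$. The $p\times m$ matrices

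$$V_\pm=\begin{pmatrix}A\\ \pm\bar A\\0\end{pmatrix}$$

have orthonormal columns. Complete them to orthogonal matrices $U_\pm$, independently and uniformly.

Take the norms $\|U_\pm^T\cdot\|_1$ and the components $\theta_1^*=V_+x$, $\theta_2^*=V_-x$. Their sum is $(\mu Zx,0)$. Rotating by $U_+^T$ gives the form in the theorem, with $Q=U_-^TU_+$ and design $XU_+$.

To check (2), let $\Delta_1=U_+(a_1,b_1)$ and $\Delta_2=U_-(a_2,b_2)$ lie in the error cones, with $a_i\in\mathbb R^m$ and $\|\Delta_1\|+\|\Delta_2\|=1$. Since the components are $s$-sparse in their bases, $\|(a_i,b_i)\|_1\le2\sqrt s\|\Delta_i\|$.

Each added column is uniform on a sphere of dimension $p-m-1$, independently of the other completion. So with high probability, all its inner products with the columns of the other basis are $O(\sqrt{\log p/p})$, simultaneously for all added columns. Since $s\sqrt{\log p/p}=o(\rho^2)$,

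$$\|\Delta_1+\Delta_2\|^2\ge\|A(a_1+a_2)\|^2+\|\bar A(a_1-a_2)\|^2+\|b_1\|^2+\|b_2\|^2-o(\rho^2).$$

We have $\max_j\Sigma_{jj}\le1$. So by [20, Theorem 1], with high probability every $a\in\mathbb R^m$ satisfies

$$\|Za\|\ge\tfrac14\sqrt N\|\Sigma^{1/2}a\|-9\sqrt{\log m}\,\|a\|_1.$$

As $\Sigma\succeq\tau^2I$, this gives $\|A(a_1+a_2)\|\ge2\rho\|a_1+a_2\|-o(\rho)$. Also $\bar A\succeq I/2$. Hence, for large $s$,

$$\|\Delta_1+\Delta_2\|\ge2\rho\sqrt{\|\Delta_1\|^2+\|\Delta_2\|^2}-o(\rho)\ge\rho.$$

### D.2 Simulating the data

Take $N+1$ spiked samples and a coordinate $j$ in the support of $u$. Replacing $u$ by $-u$ if needed, assume $u_j>0$. Let $x$ be $u$ with coordinate $j$ removed, rescaled to unit length.

Write $z_0$ for column $j$ of the sample matrix, and $Z_0$ for the rest. Given $z_0$, the matrix $Z_0$ is standard Gaussian on $x^\perp$. Independently of that part,

$$Z_0x\sim N(t_0,\tau_0^2I),\qquad t_0=-\frac{\beta\sqrt s}{s+1-\beta}\,z_0,\qquad\tau_0^2=\frac1{2(s+1-\beta)}.$$

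The vector $t_0$ is observed, and $\|t_0\|^2\ge N/(2s)$ with high probability.

In the instance of Section D.1, we have $y=\mu X'\xi+\omega$. Here $X'$ is the first $N$ columns of $X$, and $\xi=Zx\sim N(0,\tau^2I)$. The marginal law of $(X,y)$ does not depend on $x$, so we can sample it.

Given $(X,y)$, the vector $\xi$ should have law $N(t,\Gamma)$, where

$$\Gamma=(\tau^{-2}I+\mu^2X'^TX'/\sigma^2)^{-1},\qquad t=\mu\Gamma X'^Ty/\sigma^2.$$

The hypotheses on $n$, $\sigma$ and $\rho$ give

$$\mathbb E\|t\|^2=\mathbb E\operatorname{tr}(\tau^2I-\Gamma)\le\frac{\tau^4\mu^2nN}{\sigma^2}=O(s^{1-5\alpha})=o(N/s).$$

They also give, with high probability,

$$\|\Gamma^{-1}\|\le\tau^{-2}+\frac{C(N+n)}{m\sigma^2}=o(s).$$

So with high probability, $H=((I-\Gamma)/(1-\tau_0^2))^{1/2}$ satisfies $I/2\preceq H\preceq I$, and $\|H^{-1}t\|\le\|t_0\|$.

Append one coordinate to $H^{-1}t$ to obtain a vector of length $\|t_0\|$. Take an orthogonal matrix mapping $t_0$ to this vector, and drop its last row. This gives $O\in\mathbb R^{N\times(N+1)}$ with orthonormal rows and $Ot_0=H^{-1}t$. With a fresh standard Gaussian matrix $G$, set

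$$Z=HOZ_0+(I-H^2)^{1/2}G.$$

Given $(X,y,z_0)$, this matrix is standard Gaussian on $x^\perp$. Independently, $Zx$ is Gaussian with mean $t$ and covariance $\tau_0^2H^2+I-H^2=\Gamma$.

Thus $(Z,X,y)$ has the law required in Section D.1, up to $o(1)$ in total variation. The construction does not use $x$.

### D.3 The test

Run the simulation and the algorithm for every coordinate $j$, on each of $\lceil\log s\rceil$ disjoint batches. Skip a run if any step is undefined. From each run, normalize the first $m$ coordinates of $\hat\theta_1$ and insert a zero at position $j$. This gives a candidate unit vector.

Under the spiked law, condition on $u$. Each batch independently yields, with probability at least $1/2-o(1)$, an estimate within $1/2$ of $x$. Its candidate has squared correlation at least $3/4$ with $x$, so the data have variance at most $1/3$ along it. With high probability, some batch succeeds.

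Under the null law, the variance along every candidate is 1.

On one further batch, declare a spike if some candidate has empirical second moment below $2/3$. There are polynomially many candidates, so chi-squared tail bounds make both error probabilities $o(1)$. The test runs in polynomial time and uses $O(N\log s)\le s^{2-\alpha}$ samples. This contradicts the assumption. ∎
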